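\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lmax}{L_{\max}}
\newcommand{\lmin}{L_{\min}}
\newcommand{\tw}{\textsc{Orient-TW}}
\newcommand{\deadline}{\textsc{Orient-Deadline}}
\newcommand{\br}{\mathrm{br}}

\begin{document}

\title{Orienteering with Time Windows: Better Dependence on Window Lengths,
and a Constant Ratio for Deadlines with Quasi-Polynomially Bounded Integer Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of orienteering with time-windows consists of a directed or
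undirected graph on $n$ vertices with edge lengths, vertices $s,t$, a time
limit $T$, and a window $[R(v),D(v)]$ for each vertex. We seek an $s$-$t$ walk,
with waiting allowed, that ends by time $T$ and visits as many vertices as
possible inside their windows. The best ratio in terms of $n$ alone was
recently determined, under a complexity assumption. In terms of the window
lengths, however, the known ratios are logarithmic, and with deadlines alone a
constant ratio has required at least quasi-polynomial time.

Let $\lmax$ and $\lmin$ be the largest and smallest window lengths, and let
$L=\lmax/\lmin$. We give a randomized polynomial time algorithm, for directed
and undirected graphs, with ratio
\[
O\Big(\min\Big\{\sqrt{\log\Lambda},\ 1+\frac{\log\Lambda}{\log\log n}\Big\}\Big),
\]
where one may take
\begin{itemize}
\item $\Lambda=\lmax$, if the window endpoints are integers;
\item $\Lambda=L\log T$, if all input numbers are integers;
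\item $\Lambda=L$, if the walk may start and end anywhere and all windows lie
in $[0,T]$;
\item $\Lambda=\log T$, if there are only deadlines and all input numbers are
integers.
\end{itemize}
In particular, Deadline-TSP with integer data and
$T\le 2^{\mathrm{polylog}(n)}$ has a constant-factor approximation in
randomized polynomial time.
\end{abstract}

\section{Introduction}

The input to \emph{orienteering} is an $n$-vertex graph with nonnegative edge
lengths, two vertices $s$ and $t$, and a time limit $T$. A traveler leaves $s$
at time $0$, must be at $t$ at time $T$, and earns one unit for each distinct
vertex visited. In \emph{orienteering with time-windows} (\tw), a vertex $v$
pays only if it is visited during its window $I(v)=[R(v),D(v)]$. The traveler
may wait, and all numbers are rationals written in binary. The case in which
every $R(v)$ is $0$ is called \deadline, or Deadline-TSP. We write $\opt$ for
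the optimal reward, $\lmax$ and $\lmin$ for the extreme values of $D(v)-R(v)$,
and $L=\lmax/\lmin$. Statements involving $L$ assume $\lmin>0$.

Plain orienteering has a deterministic polynomial time
$\alpha$-approximation with $\alpha$ constant, both in undirected
graphs~\cite{CKP} and in directed graphs~\cite[Theorem~1]{ZX}. Chekuri and
Korula~\cite{CK} derived three ratios for \tw\ from any such algorithm:
$O(\alpha\log\lmax)$ for integer windows,
$O(\alpha\max\{\log\opt,\log L\})$ in general, and $O(\alpha\log L)$ when the
ends of the walk are free. Zhao and Xiao~\cite{ZX} have since obtained the
ratio $O(\varphi)$, where $\varphi=\sqrt{\log\opt/\log\log\opt}$, and shown
that it is optimal for general instances unless NP has subexponential time
algorithms.

This leaves open what can be done when the windows have comparable lengths.
Chekuri and Korula asked for a ratio that depends only on $L$ when $s$ and $t$
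are prescribed. They showed that a constant ratio for $L\le2$ would already
give one for \deadline. For that problem, Friggstad and Swamy~\cite{FS} gave a
constant ratio in undirected graphs in time $n^{O(\log(n\Delta))}$, where
distances are integers at most $\Delta$. To our knowledge, no polynomial time
constant ratio was known even for polynomially bounded $\Delta$.

\medskip\noindent\textbf{Results:}
Logarithms are to base $2$ and are read as being at least $1$. Put
\[
r(\Lambda)=\min\Big\{\sqrt{\log\Lambda},\ 1+\frac{\log\Lambda}{\log\log n}\Big\}.
\]

\begin{theorem}\label{thm:main}
In directed and undirected graphs, \tw\ has a randomized polynomial time
$O(\alpha\, r(\Lambda))$-approximation in each of the following cases.
\begin{itemize}
\item[(a)] All window endpoints are integers, and $\Lambda=\lmax$.
\item[(b)] All input numbers are integers, and $\Lambda=L\log T$.
\item[(c)] No $s$ and $t$ are prescribed, all windows lie in $[0,T]$, and
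$\Lambda=L$.
\item[(d)] All release times are $0$, all input numbers are integers, and
$\Lambda=\log T$.
\item[(e)] $\Lambda$ is the number of distinct windows.
\end{itemize}
The walk returned is always feasible, and it attains the ratio with
probability at least $1-2^{-n}$.
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose that all input numbers are integers.
\begin{itemize}
\item[(i)] Let $T\le2^{(\log n)^c}$ for a fixed $c$. In randomized polynomial
time, \deadline\ has an $O(1)$-approximation and \tw\ has an
$O(r(L))$-approximation. The latter ratio is constant if $L\le(\log n)^c$.
\item[(ii)] For any $T$ and $0<\epsilon\le1$, \deadline\ has a randomized
$O(1/\epsilon)$-approximation in time polynomial in the input length and in
$2^{(\log T)^\epsilon}$.
\end{itemize}
\end{corollary}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Earlier work \cite{CK,ZX} & This paper (randomized)\\ \hline
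Integer windows & $O(\min\{\log\lmax,\varphi\})$ & $O(r(\lmax))$\\ \hline
Free ends, windows in $[0,T]$ & $O(\min\{\log L,\varphi\})$ & $O(r(L))$\\ \hline
Prescribed ends$^*$ & $O(\varphi)$, even for $L\le2$ & $O(r(L))$\\ \hline
\deadline$^*$ & $O(\varphi)$ & $O(1)$\\ \hline
\end{tabular}
\caption{Polynomial time ratios in directed and undirected graphs. In the
starred rows our bounds assume integer data and
$T\le2^{\mathrm{polylog}(n)}$.}
\label{tab}
\end{table}

Table~\ref{tab} compares these bounds with earlier ones. Parts (a) and (c)
improve the first and third ratios of~\cite{CK} at least quadratically, and
make them constant for polylogarithmic $\lmax$ and $L$. Part (b) removes
$\opt$ from the second ratio. It answers the question of~\cite{CK} for
quasi-polynomially bounded integer data, but not for arbitrary data. For very
large $\Lambda$ the ratio $O(\varphi)$ is still the better one, and one can run
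both algorithms.

The main new tool concerns walks made of $H$ pieces, on each of which the
windows can be ignored. Guessing where the pieces meet gives a constant ratio
at a cost of $n^{O(H)}$ guesses. In Section~\ref{sec:few} we reduce this cost
to roughly $(H\log n)^{O(H)}$ times a fixed polynomial.

\medskip\noindent\textbf{Related Work:}
Blum et al.~\cite{Blum} gave the first constant ratio for rooted undirected
orienteering and introduced the excess of a path, which we use throughout.
Bansal et al.~\cite{BBCM} obtained $O(\log n)$ for deadlines and $O(\log^2n)$
for windows in undirected graphs. Chekuri and Kumar~\cite{ChK} obtained
$O(\alpha)$ for a fixed number of distinct windows by guessing breakpoints and
filling in the pieces greedily; part (e) extends this to polylogarithmically
many windows. Frederickson and Wittman~\cite{FW} treated equal window lengths
with free ends, and we use their time shift in part (c). The recursive greedy
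algorithm of Chekuri and P\'al~\cite{CP} has a logarithmic ratio for submodular
rewards in quasi-polynomial time. Belgi and Nutov~\cite{BN} recently achieved
such a ratio in polynomial time.

Several of our ingredients come from this literature. The geometric excess
thresholds in Lemma~\ref{lem:deadline} are an idea of Friggstad and
Swamy~\cite{FS}. Zhao and Xiao~\cite{ZX} run orienteering on stretches of a
walk, and they proved the first square-root bound. Polynomial lists of service
times appear in~\cite{ZX,BN}; we prove a version that preserves stretches.
Section~\ref{sec:sqrt} uses a lemma of~\cite{BN}, and the potential argument
that goes with it. The alternative in Section~\ref{sec:few} between many
disjoint solutions and a small core is in the spirit of sunflower and
representative-family arguments~\cite{Monien}. Our constant ratios use no
outside result except an algorithm for plain orienteering.

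\section{Preliminaries and General Techniques}

Let $V$ be the vertex set and $d(u,v)$ the shortest-path distance, possibly
infinite. After multiplying by a common denominator, we assume that all input
numbers are integers.

We need orienteering in the form in which only the vertices of a given set $Z$
count. To obtain it, run the usual algorithm on the metric formed by $Z$ and
new copies of the two ends, and also try each single vertex of $Z$. If the
optimum is $k\ge1$, this earns $\max\{1,k/\alpha-2\}\ge k/(3\alpha)$. From now
on $\alpha$ denotes an integer constant that bounds the ratio for this form.

\subsection{The general framework}

A \emph{state} is a pair of a vertex and a time. Write $(a,x)\preceq(b,y)$ if
$x+d(a,b)\le y$. This relation is reflexive and transitive. A \emph{schedule}
from $\sigma$ to $\sigma'$ is a sequence of \emph{visits}
$\sigma_i=(v_i,\tau_i)$ such that
\[
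\sigma\preceq\sigma_1\preceq\dots\preceq\sigma_k\preceq\sigma',
\]
the $v_i$ are distinct, and $\tau_i\in I(v_i)$. Its reward is $k$. Thus \tw\
asks for the best schedule from $(s,0)$ to $(t,T)$. Making each visit as early
as possible shows that some optimal schedule has integer times. When we
concatenate schedules, we delete repeated visits.

For $i\le j$ the \emph{excess} is $e(i,j)=\tau_j-\tau_i-d(v_i,v_j)\ge0$. By the
triangle inequality,
\begin{equation}\label{eq:super}
e(i,l)\ge e(i,j)+e(j,l)\qquad(i\le j\le l).
\end{equation}

A \emph{link} is a pair of states $\rho=(a,x)\preceq\rho'=(b,y)$. The times at
which $v$ can be reached on the way from $\rho$ to $\rho'$ form the interval
\[
J_v(\rho,\rho')=[x+d(a,v),\ y-d(v,b)]\subseteq[x,y].
\]
We call $v$ \emph{safe} for the link if this interval is nonempty and contained
in $I(v)$. We call $v$ \emph{critical} if the interval meets $I(v)$ but is not
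contained in it.

\begin{definition}
A schedule is a \emph{stretch} if each of its vertices is safe for the link
formed by its first and last visits. An \emph{$N$-schedule} is a schedule that
can be cut into at most $N$ stretches.
\end{definition}

Moving the ends of a link inward shrinks every $J_v$. So a schedule from $\rho$
to $\rho'$ whose vertices are safe for $(\rho,\rho')$ is a stretch. In
particular, every subsequence of a stretch is a stretch.

Links $(\rho_1,\rho_1'),(\rho_2,\rho_2'),\dots$ form a \emph{chain} if
$\rho_i'\preceq\rho_{i+1}$ for all $i$.

\begin{prop}\label{prop:two}
A vertex is critical for at most two links of a chain.
\end{prop}
\begin{proof}
The intervals $J_v$ of the links occur in order along the time axis. Among
those that meet $I(v)$, all but the first and the last are contained in $I(v)$.
\end{proof}

Given a finite set $G$ of times, we use the word \emph{grid} for states, links
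and schedules whose times belong to $G$.

\begin{definition}
An \emph{$(N,\beta)$-solver} receives an instance, a set $G$, a grid link
$(\sigma,\sigma')$ and a set $Z\subseteq V$. It returns a schedule from
$\sigma$ to $\sigma'$ on vertices of $Z$. With probability at least $1/2$, its
reward is at least $1/\beta$ times that of the best grid $N$-schedule from
$\sigma$ to $\sigma'$ on $Z$.
\end{definition}

The output need not be a grid schedule or an $N$-schedule. Repeating a solver
and keeping the best answer makes its failure probability exponentially small.

There is a deterministic polynomial time $(1,\alpha)$-solver, which we call the
\emph{basic solver}. It tries every grid link between $\sigma$ and $\sigma'$,
and runs orienteering on the vertices of $Z$ that are safe for that link.

A solver may begin by replacing each vertex with $c$ copies that have the same
window and are at distance zero from each other. This multiplies the reward of
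a grid $N$-schedule by $c$, and a schedule that visits $k$ copies visits at
least $k/c$ original vertices. We use copies only to arrange divisibility.

\subsection{A polynomial set of times}

\begin{lemma}\label{lem:grid}
In polynomial time one can compute a set $G\subseteq\{0,\dots,T\}$, containing
$0$ and $T$, with the following property. Take any schedule from $(s,0)$ to
$(t,T)$ with integer times, cut into stretches. One can keep at least a quarter
of its visits and change their times so as to obtain a grid schedule from
$(s,0)$ to $(t,T)$, in which the visits kept from each stretch still form a
stretch.
\end{lemma}
\begin{proof}
Let $E$ consist of $0$, $T$, and all numbers $R(w)-d(a,w)+d(a,v)$ and
$D(w)+d(w,a)-d(v,a)$ for which the distances are finite. Let $G$ consist of the
numbers in $[0,T]$ of the form
\[
x\pm d(a,v)+j2^i\qquad(x\in E,\ \ a,v\in V,\ \ |j|\le6n,\ \ 0\le i\le\log T),
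\]
with $i$ and $j$ integers.

Let the visits be $\sigma_1,\dots,\sigma_k$, and put $\sigma_0=(s,0)$ and
$\sigma_{k+1}=(t,T)$. For a stretch with first vertex $a$ and last vertex $b$,
let $x^*=\max_w(R(w)-d(a,w))$ and $y^*=\min_w(D(w)+d(w,b))$, where $w$ ranges
over the stretch. Give each visit $i$ of the stretch the interval
\[
K_i=[x^*+d(a,v_i),\ y^*-d(v_i,b)]\cap[0,T].
\]
The stretch starts no earlier than $x^*$ and ends no later than $y^*$, so
$\tau_i\in K_i$. The endpoints of $K_i$ lie in $E$. Every vertex of the stretch
is safe for $((a,x^*),(b,y^*))$. Hence windows and stretches are preserved as
long as each visit $i$ stays in $K_i$. Let $\mu_i$ be the distance from
$\tau_i$ to the nearer endpoint of $K_i$. Put $K_0=\{0\}$, $K_{k+1}=\{T\}$ and
$\mu_0=\mu_{k+1}=0$.

\emph{Pins.} Declare $0$ and $k+1$ to be pins, and examine the other indices in
nondecreasing order of $\mu_i$. If $a<i<b$ are the nearest current pins, make
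$i$ a pin when $\mu_i\le\min\{e(a,i),e(i,b)\}$. Because of this order,
consecutive pins $a<b$ always satisfy
\begin{equation}\label{eq:pins}
e(a,b)\ge\max\{\mu_a,\mu_b\}.
\end{equation}
For final consecutive pins $a<b$ and $a\le i<b$, put
$f^-(i)=\max\{\mu_a,e(a,i)\}$ and $f^+(i)=\max\{\mu_b,e(i,b)\}$. We claim that
\begin{equation}\label{eq:margin}
\mu_i\ge\min\{f^-(i),f^+(i)\}.
\end{equation}
This is clear for $i=a$. Otherwise $i$ was rejected, say because
$e(a',i)<\mu_i$ for the pin $a'$ then nearest on its left. A later pin $a''$
between $a'$ and $i$ would give $\mu_i\le\mu_{a''}\le e(a',i)$, which is
impossible. So $a'=a$. Since $a$ became a pin before $i$ was examined,
$\mu_a\le\mu_i$, and hence $f^-(i)\le\mu_i$. Rejection on the right is
symmetric.

Call $i$ \emph{front} if $f^-(i)\le f^+(i)$, and \emph{back} otherwise. On
$[a,b)$ the function $f^-$ is nondecreasing and $f^+$ is nonincreasing, so the
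front indices form a prefix. Number the ranges $[a,b)$ consecutively. Classify
the visits by the parity of their range and by being front or back, and keep
the largest of the four classes.

\emph{Rounding a front class.} In a range $[a,b)$, let $x$ be the endpoint of
$K_a$ nearest to $\tau_a$. Put
\[
y_i=\tau_i-x-d(v_a,v_i)=(\tau_a-x)+e(a,i),
\]
so that $|y_i|\le2f^-(i)$. Let $p_i$ be the largest power of two that is at
most $\max\{1,f^-(i)/n\}$. Go through the kept visits of the range from left to
right. Delay visit $i$ by the least integer $\delta_i$ that is at least the
previous delay (initially $0$) and makes $y_i+\delta_i$ a multiple of $p_i$.
Each increase is at most $p_i-1\le f^-(i)/n$. Therefore
$\delta_i\le f^-(i)\le\mu_i$, by~\eqref{eq:margin}, and the visit stays in
$K_i$. Also $|y_i+\delta_i|\le3f^-(i)\le6np_i$, so its new time is in $G$.

Within a range the visits remain feasible, because the delays do not decrease.
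Let $i$ be the last kept visit of the range. Let $c$ be the pin after $b$, or
$c=b$ if $b=k+1$. By~\eqref{eq:super} and~\eqref{eq:pins},
$e(i,c)\ge f^+(i)\ge f^-(i)\ge\delta_i$. So the original state $\sigma_c$ can be
reached from the delayed visit. All later kept visits have index at least $c$,
and they have only been delayed. The result is therefore a schedule.

A back class is treated in mirror image. Visits are advanced, from right to
left, by at most $f^+(i)$, to times $x-d(v_i,v_b)+jp_i$, where $x$ is the
endpoint of $K_b$ nearest to $\tau_b$ and $p_i$ is defined from $f^+(i)$.
\end{proof}

\subsection{A dynamic program for the whole walk}

Call a schedule \emph{$N$-sparse} if it can be cut into stretches so that each
closed time interval of length $\lmax$ contains visits from at most $N$ of
them.

\begin{prop}\label{prop:dp}
Suppose some $N$-sparse schedule from $(s,0)$ to $(t,T)$ with integer times has
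reward $k$. With polynomially many calls to a $(3N,\beta)$-solver, and
polynomial additional time, one finds a schedule of reward at least
$k/(8\beta)$ with probability at least $1-2^{-n}$.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:grid}, and divide the integers into \emph{periods} of
$\lmax+1$ consecutive values. No visit moves by more than $\lmax$. So in the
resulting grid schedule, the visits in any one period form a $3N$-schedule.

Run the solver, with $Z=V$ and enough repetitions, on every grid link whose two
times lie in one period. Let the reward found be the weight of the link. By
dynamic programming, find a heaviest chain from $(s,0)$ to $(t,T)$ whose links
lie in strictly increasing periods. Its weight is at least $k/(4\beta)$. A
window meets at most two periods, so no vertex is counted more than twice.
\end{proof}

\section{The Algorithms}

We first construct a solver for a small number of stretches. We then give two
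solvers for any number $N$ of stretches, one for each term of $r(N)$. Finally,
we show that $O(\Lambda)$-sparse schedules suffice in each case of
Theorem~\ref{thm:main}.

Two of the solvers work with incomplete schedules. A \emph{plan} is a chain of
grid links of two kinds. A \emph{real} link carries a schedule, and different
real links of a plan have disjoint vertex sets. A \emph{promised} link carries
only a nonnegative number, its \emph{credit}. We write $X(\pi)$ for the set of
vertices on the real links of a plan $\pi$, and $c(\pi)$ for its total credit.
The \emph{value} of $\pi$ is $|X(\pi)|+c(\pi)$.

\subsection{An $O(\alpha)$-approximation for few stretches}\label{sec:few}

\begin{theorem}\label{thm:few}
For every $H\ge2$ there is an $(H,4\alpha)$-solver with running time
$(H\log M)^{O(H)}M^{O(1)}$, where $M$ is the length of its input.
\end{theorem}

The idea is to build, for each link, several plans with disjoint vertex sets.
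If all of them are good, we can promise their value without naming any
vertices: whatever else the walk visits, one of the plans nearly avoids it. If
one of them is poor, its predecessors must have used many vertices of the
optimal schedule. A small random sample of the used vertices then contains a
vertex at which that schedule can be cut.

Let $\sigma_1,\dots,\sigma_k$ be the best grid $H$-schedule, and put
$\sigma_0=(v_0,\tau_0)=\sigma$. By making $10H$ copies of each vertex, assume
$k=10Hu$ for a positive integer $u$. The algorithm tries all values of $u$ and
keeps the best schedule. Set
\[
\ell=10H+2,\qquad \eta=\frac{u}{\alpha(\ell+2)},\qquad m=10H(\ell+2),\qquad
Q=\{0,\eta,2\eta,\dots,m\eta\}.
\]
Note that $m\eta=k/\alpha$.

\paragraph{The algorithm.}
In round $h=1,\dots,H$ we compute, for every grid link $(\rho,\rho')$, a number
$\phi_h(\rho,\rho')\in Q$ and a set $S_h(\rho,\rho')$ of vertices. Initially
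$\phi_0=0$ and $S_0=\emptyset$.

Given the link and a set $F$ of forbidden vertices, a \emph{run} builds a plan
as follows. It starts in state $\rho$ with a stack that holds the vertex of
$\rho'$ and, on top of it, one arbitrary vertex. With current state $\omega$
and top vertex $b$, it makes one of three moves. In each move, $\tau$ ranges
over the grid times with $\omega\preceq(b,\tau)$.
\begin{itemize}
\item \emph{Collect.} Choose $q\in Q$. Let $X$ be the set of vertices on the
real links so far. Take the earliest $\tau$ for which the basic solver finds at
least $q$ vertices of $Z\setminus(F\cup X)$ between $\omega$ and $(b,\tau)$.
Add a real link with $\lceil q\rceil$ of these vertices, move to $(b,\tau)$, and
pop $b$.
\item \emph{Promise.} Choose $q\in Q$. Take the earliest $\tau$ with
$\phi_{h-1}(\omega,(b,\tau))\ge q$. Add a promised link with credit $q$, move to
$(b,\tau)$, and pop $b$.
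\item \emph{Split.} Choose $q\in Q$. Take the \emph{latest} $\tau$ with
$\phi_{h-1}(\omega,(b,\tau))=q$. Choose a vertex of $S_{h-1}(\omega,(b,\tau))$
and push it.
\end{itemize}
A move is unavailable if the required $\tau$ does not exist. A run is
\emph{valid} if it empties the stack, makes at most $\ell$ links, and ends no
later than the time of $\rho'$. A valid run always exists: put the vertex of
$\rho'$ on the stack twice, and promise $0$ twice.

To process $(\rho,\rho')$, start with $F=\emptyset$ and do the following $m$
times: enumerate all valid runs, store a plan $\pi$ of largest value, and add
$X(\pi)$ to $F$. Let $\nu$ be the least value of the $m$ stored plans. Define
$\phi_h(\rho,\rho')$ as the largest element of $Q$ that is at most
$\max\{0,\nu-\eta\}$. Let $S_h(\rho,\rho')$ consist of $\Theta(H^4\log M)$
independent uniform samples from the final set $F$. It is empty if $F$ is.

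Every pushed vertex is eventually popped, so a valid run has at most $2\ell$
moves. Each move has $O(H^6\log M)$ options, and only the initial vertex is
chosen from all of $V$. This gives the stated running time for the rounds.

We first check that promises can be kept.

\begin{claim}\label{cl:expand}
Given a plan $\pi$ stored in round $h$ and any $Y\subseteq V$, one can find a
schedule between the ends of $\pi$ whose vertex set $W$ satisfies
\[
|Y\cup W|\ge\min\{k/\alpha,\ |Y\cup X(\pi)|+c(\pi)\}.
\]
This takes time $\ell^{O(h)}M^{O(1)}$.
\end{claim}
\begin{proof}
Use induction on $h$. Keep the real links and put $Y'=Y\cup X(\pi)$. Handle the
promised links one at a time. Consider one with credit $q$. If $q=0$, as is
always the case for $h=1$, or if $|Y'|\ge k/\alpha$, travel directly.

Otherwise $|Y'|<m\eta$. The $m$ plans stored for this link in round $h-1$ have
disjoint vertex sets, so one of them, $\pi'$, has $|X(\pi')\cap Y'|\le\eta$.
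Since $0<q\le\phi_{h-1}$, the value of $\pi'$ is at least $q+\eta$. Hence
$|Y'\cup X(\pi')|+c(\pi')\ge|Y'|+q$. Apply the induction hypothesis to $\pi'$
and $Y'$, and add the resulting vertices to $Y'$. Then $|Y'|$ grows by at least
$q$ or reaches $k/\alpha$.
\end{proof}

Next we show that valuable plans are found. Call an index a \emph{break} if it
is the last visit of one of the stretches of the optimal schedule. For
$0\le i<j\le k$, let $\br(i,j)$ be the number of breaks strictly between $i$
and $j$, and put
\[
P(i,j)=\{v_{i+1},\dots,v_j\},\qquad
P^\circ(i,j)=\{v_l: i+u\le l\le j-u\},\qquad
\theta(i,j)=\frac{j-i-5u\,\br(i,j)}{2\alpha}.
\]
A grid link $((v_i,\tau),(v_j,\tau'))$ \emph{covers} $(i,j)$ if
$\tau\le\tau_i$ and $\tau'\ge\tau_j$.

Each final set $F$ has at most $m\ell k=O(H^4u)$ vertices, and it is determined
before its sample is drawn. If $|F\cap P^\circ(i,j)|\ge u$, each draw lands in
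$P^\circ(i,j)$ with probability $\Omega(H^{-4})$. We may assume $H\le M$, since
a schedule has at most $n$ stretches. A union bound over all rounds, links and
pairs $(i,j)$ now shows that the following holds with probability at least
$1/2$:
\begin{equation}\label{eq:hit}
\text{whenever a final set $F$ has $|F\cap P^\circ(i,j)|\ge u$, its sample meets
$P^\circ(i,j)$.}
\end{equation}
We assume this from now on.

\begin{claim}\label{cl:main}
Suppose that $1\le\br(i,j)\le h$ and that $(\rho,\rho')$ covers $(i,j)$.
\begin{itemize}
\item[(i)] If $|F\cap P(i,j)|\le3u$, then some valid run for $(\rho,\rho')$ and
$F$ in round $h$ has value at least $\theta(i,j)+2\eta$.
\item[(ii)] Either $\phi_h(\rho,\rho')\ge\theta(i,j)$, or $S_h(\rho,\rho')$
meets $P^\circ(i,j)$.
\end{itemize}
\end{claim}
\begin{proof}
Use induction on $h$. For $h=0$ there is nothing to prove.

(i) As the arbitrary initial vertex, take the vertex of a break strictly
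between $i$ and $j$. We guide the run so that its state is always
$\omega=(v_x,\tau)$ with $\tau\le\tau_x$, and the stack holds vertices of the
optimal schedule whose indices exceed $x$ and increase from the top. Let $v_y$
be on top. By the initial choice, $\br(x,y)\le h-1$. There are three cases.
\begin{enumerate}
\item $\br(x,y)=0$. Then the visits $x+1,\dots,y$ form a stretch. Collect, using
the largest $q\in Q$ with $q\le|P(x,y)\setminus(F\cup X)|/\alpha$. The basic
solver meets this quota for the end time $\tau_y$, so the move ends by
$\tau_y$.
\item $\br(x,y)\ge1$, and $q=\phi_{h-1}(\omega,\sigma_y)$ is at least
$\theta(x,y)$. Promise $q$. Again the move ends by $\tau_y$.
\item $\br(x,y)\ge1$, and $q=\phi_{h-1}(\omega,\sigma_y)$ is less than
$\theta(x,y)$. The latest time $\tau'$ with value $q$ is at least $\tau_y$, so
$(\omega,(v_y,\tau'))$ covers $(x,y)$. By (ii) for $h-1$, its sample contains a
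vertex of $P^\circ(x,y)$. Split at that vertex.
\end{enumerate}
Each split divides a range of indices into two ranges of length at least $u$.
So the run makes at most $k/u+2=\ell$ links. It ends by time $\tau_j$, and is
therefore valid.

The ranges of the links partition $(i,j]$. Let $A$ be the total length of the
ranges of the real links, and let $X$ be the final set of collected vertices.
Summing the quotas in case~1 gives
\[
|X|\ge\frac{A-3u-|X|}{\alpha}-\ell\eta,
\qquad\text{and hence}\qquad
|X|\ge\frac{A-3u}{2\alpha}-\ell\eta.
\]
The promised ranges have total length $j-i-A$. Their interiors contain at most
$\br(i,j)-1$ breaks, because the initial break is interior to none of them. The
value of the plan is thus at least
\[
\frac{j-i-3u-5u(\br(i,j)-1)}{2\alpha}-\ell\eta
=\theta(i,j)+\frac u\alpha-\ell\eta=\theta(i,j)+2\eta.
\]

(ii) Suppose the sample misses $P^\circ(i,j)$. By~\eqref{eq:hit}, the final set
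$F$ has fewer than $u$ vertices in $P^\circ(i,j)$. At most $2u$ vertices of
$P(i,j)$ lie outside $P^\circ(i,j)$. So (i) applies in all $m$ iterations, and
$\nu-\eta\ge\theta(i,j)+\eta$. Since $\theta(i,j)\le\max Q$, rounding down to
$Q$ leaves at least $\theta(i,j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Take the most valuable plan stored for any link $(\sigma,\rho')$ with
$\rho'\preceq\sigma'$. Expand it by Claim~\ref{cl:expand} with $Y=\emptyset$.
Return the better of this schedule and the answer of the basic solver.

If $\br(0,k)=0$, the basic solver earns at least $k/\alpha$. Otherwise
$1\le\br(0,k)\le H$. Claim~\ref{cl:main}(i), with $F=\emptyset$, shows that the
first plan stored for $(\sigma,\sigma_k)$ in round $H$ has value at least
\[
\theta(0,k)\ge\frac{k-5uH}{2\alpha}=\frac{k}{4\alpha}.
\]
So the expanded schedule earns at least $k/(4\alpha)$.
\end{proof}

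\subsection{An $O(\alpha(1+\log N/\log\log n))$-approximation for $N$ stretches}
\label{sec:levels}

We begin with a decomposition that is used here and in the next subsection.
Every schedule is an $n$-schedule, so assume $N\le n$. Fix integers $B\ge2$ and
$g\ge1$ with $N\le B^g$, and make $8\alpha gB^g$ copies of each vertex. The best
grid $N$-schedule then has $2B^gu$ visits, where $u$ is a multiple of
$4\alpha g$. Cut it into $2B^g$ groups of $u$ consecutive visits. Fewer than
$B^g$ groups extend over more than one stretch. Keep exactly $B^g$ of the other
groups, and call the resulting schedule $P$. It has $k=uB^g$ visits, which is
half of the original number.

The kept groups are the \emph{$0$-blocks}, and each is a stretch. For
$h=1,\dots,g$, form the \emph{$h$-blocks} by joining $B$ consecutive
$(h-1)$-blocks at a time. The link of a block consists of its first and last
visits. The \emph{level} of a vertex of $P$ is the least $h\ge1$ such that it is
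not safe for the link of its $h$-block, or $g$ if there is no such $h$.

Call a vertex of $Z$ \emph{$h$-available} for a link if it is critical for that
link, or if $h=g$. The definitions give two facts.
\begin{itemize}
\item[(F1)] A vertex of level $h$ is $h$-available for the link of its
$h$-block.
\item[(F2)] The vertices of level $h$ in any one $(h-1)$-block form a stretch.
\end{itemize}

\begin{lemma}\label{lem:linear}
For every $N$ there is a polynomial time
$(N,O(\alpha(1+\log N/\log\log n)))$-solver.
\end{lemma}
\begin{proof}
Let $M\ge n$ be the input length. Take $B=\max\{2,\lceil\sqrt{\log M}\rceil\}$
and $g=\lceil\log N/\log B\rceil$. The number of copies is polynomial, and the
$(B,4\alpha)$-solver of Theorem~\ref{thm:few} runs in polynomial time. We repeat
each call to it often enough that all calls succeed with probability at least
$1/2$.

Some level $h$ contains at least $k/g$ vertices of $P$. By (F2), those in one
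$h$-block form a grid $B$-schedule. If $h=g$, a single call on
$(\sigma,\sigma')$ earns at least $k/(4\alpha g)$. To handle $h<g$, call the
solver on every grid link, restricted to the vertices of $Z$ that are critical
for it, and use the rewards as weights. Find a heaviest chain of at most $B^g$
links between $\sigma$ and $\sigma'$. By (F1) its weight is at least
$k/(4\alpha g)$, and by Proposition~\ref{prop:two} its reward is at least half
of its weight. Return the better of the two schedules.
\end{proof}

\subsection{An $O(\alpha\sqrt{\log N})$-approximation for $N$ stretches}
\label{sec:sqrt}

The preceding solver uses a single level. We now make the levels much wider and
gain a little from each of them. We need the history search of Belgi and Nutov,
which they base on work of Hajiaghayi and Yun.

Consider words over a finite alphabet. The empty word is legal, and a rule
lists the letters that may legally follow each legal word. For words $w,w'$ of
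equal length, let $\Delta(w,w')$ be that length minus the length of their
longest common prefix.

\begin{lemma}[{\cite[Lemma~6]{BN}}]\label{lem:history}
There is an absolute constant $C_0$ for which the following holds. Let $p\ge2$
be a power of two. In time polynomial in $p$, the alphabet size and the time to
evaluate the rule, one can build a graph with layers $0,\dots,p$ such that:
\begin{itemize}
\item each node of layer $i$ stores a legal word of length $i$, and the initial
node stores the empty word;
\item if a node of layer $i<p$ stores $w$, then for each letter $z$ that may
follow $w$ it has an arc to a node of layer $i+1$ whose word $w'$ ends in $z$;
\item along every path from the initial node,
$\sum(1+\Delta(wz,w'))\le C_0\,p\log p$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:sqrt}
For every $N$ there is a polynomial time $(N,O(\alpha\sqrt{\log N}))$-solver.
\end{lemma}
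\begin{proof}
Put $C=C_0+2$. Let $g$ be the least integer with $g\ge\sqrt{\log N}$ and
$2^g\ge8Cg$, and let $B=2^g$. Then $g=\sqrt{\log N}+O(1)$, and $B^g$ is at least
$N$ and polynomial in $n$. Use the decomposition of Section~\ref{sec:levels},
trying all values of $u$.

\emph{The tables.} For each $h=1,\dots,g$ and each grid link, we compute an
integer $\psi_h$ and store $g$ plans between the ends of the link. Each plan has
value at least $\psi_h$. The sets $X(\pi)$ of these plans are disjoint and
consist of $h$-available vertices, and their promised links have credit
$\psi_{h-1}$. We start from $\psi_0=0$.

Fix $h$. Let $\lambda=uB^{h-1}$ be the size of an $(h-1)$-block, and put
$q=\lambda/(4\alpha g)$, which is an integer. Let $\Psi(\omega,\omega')$ be the
largest sum of $\psi_{h-1}$ over a chain of at most $B$ grid links between
$\omega$ and $\omega'$. It is computed by dynamic programming.

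Fix a grid link $(\rho,\rho')$ and a forbidden set $F$. A letter is a triple
$(\omega,\omega',c)$, with grid states
$\rho\preceq\omega\preceq\omega'\preceq\rho'$ and $c\in\{0,\dots,k\}$. Each
legal word $w$ determines a set $X(w)$, which is empty for the empty word. Let
$(\omega_0,\omega_0',c_0)$ be the last letter of $w$, or $(\rho,\rho,0)$ if $w$
is empty. The letter $z=(\omega,\omega',c)$ may follow $w$ if
\begin{itemize}
\item $\omega_0'\preceq\omega$ and $c\le c_0+\Psi(\omega_0',\omega)$, and
\item between $\omega$ and $\omega'$, the basic solver finds at least $q$
vertices among those that are $h$-available for $(\rho,\rho')$ and lie outside
$F\cup X(w)$.
\end{itemize}
The first $q$ of these vertices are added to $X(w)$ to form $X(wz)$. A legal
word defines a plan: its letters are the real links, and the spaces before,
between and after them are filled with promised chains that attain $\Psi$. If
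the word has length $p$ and ends in $(\omega,\omega',c)$, this plan has value at
least
\begin{equation}\label{eq:word}
pq+c+\Psi(\omega',\rho').
\end{equation}

For each power of two $p$ with $2\le p\le B$, start with $F=\emptyset$ and do
the following $g$ times: apply Lemma~\ref{lem:history}, take the best plan $\pi$
defined by a word in layer $p$, and add $X(\pi)$ to $F$. Abandon this $p$ if the
layer is ever empty. As a further option, called $p=0$, take $g$ copies of a
plan of value $\Psi(\rho,\rho')$ that has no real links. Store the option whose
worst plan is best, and let $\psi_h(\rho,\rho')$ be the value of that worst
plan.

\emph{A lower bound on the tables.} For an $h$-block $K$, let $W_{\le h}(K)$ be
the number of its vertices of level at most $h$. We show by induction on $h$
that the link of $K$ satisfies
\[
\psi_h\ \ge\ \theta(K):=\frac{1}{16C\alpha g}
\Big(W_{\le h}(K)-\frac{h|K|}{2g}\Big).
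\]
For $h=0$ both sides vanish. For $h\ge1$, let $K_1,\dots,K_B$ be the sub-blocks
of $K$, and let $W$ be the number of vertices of level exactly $h$ in $K$. Then
\begin{equation}\label{eq:theta}
\theta(K)=\sum_i\theta(K_i)+\frac{W-B\lambda/(2g)}{16C\alpha g},
\qquad \theta(K_i)\le\frac q2.
\end{equation}
If $W\le B\lambda/(2g)$, the option $p=0$ suffices. Otherwise put
$W'=W-B\lambda/(4g)$, so that $W'>B\lambda/(4g)\ge2C\lambda$. Let $p$ be the
largest power of two with $Cp\lambda\le W'$. Then $2\le p\le B$ and
$p\ge W'/(2C\lambda)$.

Consider any of the $g$ iterations for this $p$. In it, $|F|\le gpq$. We trace a
path in the layered graph while scanning $K_1,\dots,K_B$. Let $w$ be the word at
the current node. If the next sub-block has fewer than $\alpha q$ vertices of
level $h$ outside $F\cup X(w)$, we skip it. Otherwise we \emph{use} it, by
following the letter $(\omega,\omega',c)$. Here $(\omega,\omega')$ is the link
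of the sub-block, and $c$ is the sum of $\psi_{h-1}$ over all sub-blocks skipped
so far, capped at $k$. This letter is legal by (F1) and (F2), and because $w$
ends in the letter that we followed last.

We claim that the path reaches layer $p$. Let $\Phi$ count the vertices of level
$h$ in unscanned sub-blocks that lie outside $F\cup X(w)$. Initially
$\Phi\ge W-gpq$. A skip lowers $\Phi$ by less than $\alpha q$. A use, with
letter $z$ and new word $w'$, lowers it by at most
$\lambda+q(1+\Delta(wz,w'))$, since the vertices chosen for a letter depend only
on the word up to that letter. If the scan ended before layer $p$, then $\Phi$
would be $0$. As $\log p\le g$ and $gq\le\lambda/4$, this would give
\[
W\le gpq+B\alpha q+p\lambda+C_0pgq<\frac{B\lambda}{4g}+Cp\lambda\le W,
\]
a contradiction.

Stop the scan when layer $p$ is reached. By~\eqref{eq:word}, the plan stored
there has value at least $pq+\min\{k,\Sigma\}$, where $\Sigma$ is the sum of
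$\psi_{h-1}$ over the $B-p$ unused sub-blocks. The sum of $\theta(K_i)$ over
these sub-blocks is at most $k$, and by induction it is at most $\Sigma$.
So by~\eqref{eq:theta} the value is at least
\[
\sum_i\theta(K_i)+\frac{pq}2\ \ge\ \sum_i\theta(K_i)+\frac{W'}{16C\alpha g}
\ \ge\ \theta(K).
\]
This completes the induction. In particular, the link of $P$ has
$\psi_g\ge k/(32C\alpha g)$.

\emph{Building the schedule.} Take the grid link between $\sigma$ and $\sigma'$
with the largest $\psi_g$. Choose one of its $g$ plans uniformly at random, and
expand each promised link in the same way, independently, at the next lower
level. At level $0$, travel directly. A plan has $O(B^2)$ links, so this takes
polynomial time. By induction on the level, the real links contain at least
$\psi_g$ visits in total, counted with repetition.

Fix a vertex $v$ and a level $h$, and condition on all choices at higher levels.
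The links expanded at level $h$ form a chain, and at level $g$ there is only
one. By Proposition~\ref{prop:two}, $v$ is $h$-available for at most two of
them. Each of these chooses a plan containing $v$ with probability at most
$1/g$. Now condition on the highest level at which $v$ appears. It appears at
most twice at that level, and in expectation at most twice at all lower levels
together. So the expected number of appearances of $v$ is at most four times the
probability that it appears.

The expected reward is therefore at least $\psi_g/4$. The reward never exceeds
the number of vertices, and $\psi_g\ge1$. Hence polynomially many trials produce
reward at least $\psi_g/8=\Omega(k/(\alpha g))$ with probability at least $1/2$.
\end{proof}

\subsection{Putting the pieces together}

It remains to find sparse schedules. For deadlines we adapt the segmentation of
Friggstad and Swamy~\cite{FS}.

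\begin{lemma}\label{lem:deadline}
Let $\sigma_1,\dots,\sigma_k$ be a schedule with integer times in $[0,T]$.
Suppose that all of its windows contain $\tau_1$, or that all of them contain
$\tau_k$. Then there is a schedule from $\sigma_1$ to $\sigma_k$ on at least
half of these vertices that has integer times and at most $\log T+3$ stretches.
\end{lemma}
\begin{proof}
Reversing time and all edges exchanges the two hypotheses, so assume the first.
Put $i_0=1$, and let $i_{h+1}$ be the first index after $i_h$ with
$e(i_h,i_{h+1})\ge2^h$, if there is one. Segment $h$ consists of the visits
$i_h,\dots,i_{h+1}-1$, and the last segment extends to $k$. Segment $h$ has
excess less than $2^h$. For $h\ge1$ it exists only if $2^{h-1}\le T$, so there
are at most $\log T+2$ segments.

Keep the even or the odd segments, whichever contain more visits. Advance each
kept segment $h\ge1$ by $2^{h-1}$ time units. Segment $h-1$ has been deleted,
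and by the choice of $i_h$ we have
$\sigma_{i_{h-1}}\preceq(v_{i_h},\tau_{i_h}-2^{h-1})$. So the new states are in
order, and they lie between $\sigma_1$ and $\sigma_k$. No new time is earlier
than $\tau_1$, so the release times impose no condition.

Cut each kept segment $h\ge1$ just before its first index $l$ with
$e(i_h,l)\ge2^{h-1}$, if it has one. By~\eqref{eq:super}, each part has excess
less than $2^{h-1}$. Segment $0$ has excess $0$, by integrality. Thus every part
$i,\dots,j$ has been advanced by some $\delta\ge e(i,j)$. For a vertex $v_l$ of
the part, the right end of the interval $J_{v_l}$ for the link of the part is
\[
\tau_j-\delta-d(v_l,v_j)=\tau_l+e(l,j)-\delta\le\tau_l\le D(v_l).
\]
So each part is a stretch. At most $(\log T+3)/2$ segments were kept, and each
has at most two parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:linear} and~\ref{lem:sqrt} give a polynomial time
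$(N,O(\alpha\, r(N)))$-solver for every $N$. By Proposition~\ref{prop:dp}, it is
enough to exhibit an $O(\Lambda+1)$-sparse schedule with integer times and
reward $\Omega(\opt)$. Start from an optimal schedule with integer times.

(a) and (e). Mark every window endpoint on the time axis. The visits made at one
mark form a stretch, and so do the visits made strictly between two consecutive
marks. In case (a), the marks were integers before scaling, so an interval as
long as the longest window contains at most $\Lambda+1$ of them. In case (e),
there are at most $2\Lambda$ marks in all.

(d). No scaling is needed. Apply Lemma~\ref{lem:deadline} to the whole schedule.

(b). Again no scaling is needed. Divide time into half-open slots of length
$\lmin$. The window of a vertex visited in a slot contains the left or the right
endpoint of that slot. In each slot, keep the visits of the more common kind.
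Their windows all contain the first kept time in the slot, or all contain the
last. Apply Lemma~\ref{lem:deadline} in each slot. This retains at least
$\opt/4$ visits and leaves each visit in its slot. An interval of length $\lmax$
meets at most $L+2$ slots, so the result is $(L+2)(\log T+3)$-sparse.

(c). Scale so that $\delta=\lmin/3$ is an integer. For each visit, one of the
shifts $-\delta,0,\delta$ moves its time into $[R(v)+\delta,D(v)-\delta]$. Apply
the most successful shift to the whole schedule, and keep the visits for which
it works. At least $\opt/3$ remain, and their times lie in $[0,T]$. The visits
in any slot of length $\delta$ now form a stretch, so the schedule is
$(3L+2)$-sparse. The algorithm tries all choices of $s$ and $t$, which include
the first and last vertices of this schedule.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) We have $\log\log T=O(\log\log n)$, so $r(\log T)=O(1)$ and part (d)
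applies. For \tw\ use part (b). If $L\le\log n$, then $r(L\log T)=O(1)$.
Otherwise $\log(L\log T)=O(\log L)$, so $r(L\log T)=O(r(L))$.

(ii) Add isolated vertices until $n\ge2^{(\log T)^\epsilon}$. Then
$r(\log T)\le1+1/\epsilon$, and part (d) applies.
\end{proof}

\section{Conclusions}

Three questions remain open.
\begin{itemize}
\item Does \deadline\ have a polynomial time constant ratio for all inputs? Our
ratio is constant when the input numbers are integers with polylogarithmically
many bits. The dependence on $T$ in the ratio enters only through
Lemma~\ref{lem:deadline}.
\item Can $r(\Lambda)$ be replaced by $\sqrt{1+\log\Lambda/\log\log n}$? This
would improve our bound by a factor of $O(\sqrt{\log\log n})$ at most, and it
would agree with the bound of~\cite{ZX} when $\Lambda=n$.
\item Can the algorithms be made deterministic? The main obstacle is the
sampling step in Section~\ref{sec:few}.
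\end{itemize}

\end{document}
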